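# On Rollouts of Generative Adversarial Imitation Learning: A Tight Quadratic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of Generative Adversarial Imitation Learning (GAIL) compares the stationary distributions of the learner and the expert. It does not say how long the learned policy must run before it behaves like the expert. We show that this time can be exponential in the number of states even when the expert mixes in one step. We then determine how short it can be made, assuming only that the expert mixes in time $\tau$. (1) If the discriminator also selects a region of the state space, GAIL returns a memoryless policy whose rollout is $O(\epsilon)$-close to the expert from time $\tilde O(\tau^2\epsilon^{-2}\log N)$ onward, where $N$ is the covering number of the reward class. This holds on arbitrary state spaces and requires no additional demonstrations. (2) For finite problems the policy is computable in polynomial time. For kernel rewards and a prescribed horizon, a natural policy gradient method attains the same rate globally. (3) The rate $\tau^2/\epsilon^2$ is optimal for experts with one bit of memory. For memoryless experts, $\tau/\epsilon^2$ is statistically achievable, but no polynomial-time learner achieves $\tau^{2-\eta}/\epsilon^2$ if one-way functions exist.

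## 1 Introduction

A robot trained from demonstrations is judged by what it does during one run. A patrolling agent that guards the east wing in half of its runs and the west wing in the other half has not learned to patrol, although its average behavior may be exactly right.

GAIL (Ho and Ermon, 2016) is designed to match averages. Consider a Markov decision process (MDP) with state space $\mathcal S$, finite action space $\mathcal A$, transition kernel $P$ and initial distribution $p_0$. Given a reward class $\mathcal R$ and the empirical distribution $\rho_n^*$ of $n$ demonstrations of length $T$, GAIL solves

$$\min_\pi\max_{r\in\mathcal R}\ \rho_\pi[r]-\rho_n^*[r].\tag{1}$$

Here $\pi(a|s)$ is a memoryless policy and $\rho_\pi$ is its stationary state-action distribution. Chen et al. (2020) prove that (1) generalizes when the expert is mixing. They also prove that gradient algorithms reach stationary points of a regularized version, provided that *every* policy mixes at a common rate.

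When only the expert mixes, $\rho_\pi$ may describe a limit that no realistic rollout approaches. Three obstacles stand in the way of a finite-time guarantee: 1) A small reward class does not identify the expert, so the learner need not inherit its mixing. 2) Fast mixing is not a convex constraint on $\rho_\pi$, since the average of two fast chains can be slow. 3) Mixing bounds based on conductance involve the smallest stationary probability, which makes them vacuous on infinite state spaces.

We overcome these obstacles with the following contributions:

- We give a variant of (1), convex in the occupancy measure, whose solutions imitate the expert along a single rollout after about $\tau^2/\epsilon^2$ steps (Theorem 1).
- We solve it by linear programming, and give a gradient algorithm for kernel rewards that needs no mixing or coverage condition on its iterates (Theorem 2).
- We prove matching lower bounds, which reveal a quadratic gap between statistically and computationally feasible imitation (Theorem 3).

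To our knowledge, these are the first guarantees for individual rollouts of a memoryless imitator that are polynomial in the expert's mixing time and independent of the size of the state space.

Later analyses of GAIL establish global convergence (Zhang et al., 2020; Guan et al., 2021) and fast rates (Zhou et al., 2026), but they concern expected rewards. Mutti et al. (2023), Klaška et al. (2024) and Santos et al. (2025) study how expected and single-run occupancies differ. Controllers that track their past rewards can correct the difference (Cheung, 2019), but GAIL does not output such controllers. Boyd et al. (2004) optimize the mixing of reversible chains with a prescribed stationary distribution, and Roger et al. (2026) regularize toward a known mixing policy. Our learner is given neither.

The closest mathematical precedent is the theory of lifted Markov chains, where memory yields at most a quadratic speedup, up to a logarithm of the smallest stationary probability (Chen, Lovász and Pak, 1999; Diaconis et al., 2000).

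**Notation.** The space $\mathcal S$ is standard Borel, and all sets and functions are measurable. We write $\rho[r]=\int r\,d\rho$, $\bar r=\rho_n^*[r]$ and $\mathcal F_t=\sigma(s_0,a_0,\dots,s_t)$. The norm $\|\cdot\|$ is Euclidean. Absolute constants $C,c>0$ may change from line to line.

## 2 Generalization of GAIL along a Rollout

Throughout, $\mathcal R$ is symmetric and $\|r\|_\infty\le1$ for all $r\in\mathcal R$. We use the $\mathcal R$-distance $d_{\mathcal R}(\rho,\rho')=\sup_{r\in\mathcal R}(\rho[r]-\rho'[r])$ of Chen et al. (2020).

**Definition 1.** Run $\pi$ from $p_0$, and let $\hat\rho_H^\pi$ be the empirical distribution of its first $H$ state-action pairs. The *rollout error* is $d_{\mathcal R}(\hat\rho_H^\pi,\rho^*)$, where $\rho^*$ is the expert's long-run distribution.

**Assumption 1.** The expert may depend on the history. For some $\tau\ge1$ and every $t$, its trajectory almost surely satisfies

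$$\sum_{k\ge0}\big\|\mathrm{Law}(s_{t+k},a_{t+k}\mid\mathcal F_t)-\rho^*\big\|_{\rm TV}\le\tau .$$

A Markov expert that converges at rate $\chi\upsilon^k$, with $\chi\ge1$, from every state it can reach has $\tau=\chi/(1-\upsilon)$. This is stronger than $\beta$-mixing, but it is required of the expert alone.

**Assumption 2.** The demonstrations satisfy $d_{\mathcal R}(\rho_n^*,\rho^*)\le\epsilon$, where $0<\epsilon\le1/2$.

Let $\mathcal R_0\subseteq\mathcal R$ be an $\epsilon$-cover of $\mathcal R$ in $\|\cdot\|_\infty$, of size $N$. For a stationary Markov expert as above, the concentration argument of Chen et al. (2020) gives Assumption 2 with high probability when $nT$ is of order $\tau\epsilon^{-2}\log N$, up to logarithmic factors.

We first show that entropy regularization does not control the rollout error.

**Proposition 1.** *For every $D\ge2$ there is an MDP with $2D$ states, a feature $g(s)\in\{\pm1\}$, and a memoryless expert with $\tau=1$ and $\rho^*[g]=0$ such that the following holds. For all $\lambda,\mu>0$, the problem*

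$$\min_\pi\max_{|\theta|\le1}\ \theta(\rho_\pi[g]-\rho^*[g])-\lambda\,\rho_\pi[-\log\pi]-\tfrac\mu2\theta^2$$

*has a unique solution $\pi$, and $\rho_\pi[g]=0$. Yet with probability at least $1/3$, we have $|\hat\rho_H^\pi[g]|=1$ for all $H\le2^{D-1}$.*

This policy is trapped in regions whose errors cancel on average. We therefore let the discriminator examine one region $U$ at a time, and charge it whenever the learner leaves $U$.

For an integer $M\ge2$, let $\gamma=1-1/M$ and define

$$m_\pi=\frac1M\sum_{t\ge0}\gamma^t\,\mathrm{Law}_\pi(s_t,a_t,s_{t+1}).$$

We take $M=\lceil2\tau^2/\epsilon^2\rceil$ and solve, over memoryless policies,

$$\min_\pi\ \sup_{r\in\mathcal R_0,\ U\subseteq\mathcal S}\ \mathbb E_{m_\pi}\Big[\mathbf 1\{s\in U\}\big(r(s,a)-\bar r-3\epsilon-4\tau\,\mathbf 1\{s'\notin U\}\big)\Big].\tag{2}$$

The choice $U=\mathcal S$ recovers discounted GAIL. The demonstrations enter only through the numbers $\bar r$, so the freedom to choose $U$ has no statistical cost.

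**Theorem 1 (Main Result).** *Suppose Assumptions 1–2 hold. Then the minimum in (2) is attained and equals zero. For every minimizer $\hat\pi$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ over one rollout,*

$$d_{\mathcal R}(\hat\rho^{\hat\pi}_H,\rho^*)\le40\epsilon\quad\text{simultaneously for all}\quad H\ge\frac{\tau^2}{\epsilon^2}\Big(\log\frac N\delta+4\log\frac{3\tau}\epsilon\Big).$$

Letting $H\to\infty$ recovers an $O(\epsilon)$ bound on the long-run $\mathcal R$-distance. Although (2) looks only about $M$ steps ahead, the guarantee holds forever.

**Proof Sketch.** The expert gains at most $O(\tau)$ excess reward in expectation per visit to a region, so it has value zero in (2). Conversely, integrating the constraint over the level sets of a function bounds the quadratic form of the exponentially tilted transition operator. This gives a Chernoff bound without a spectral gap. Appendix A contains the full proof.

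**Example 1: Communicating MDPs.** The argument applies to any long-run target, including the solution of a constrained or convex MDP. Suppose that every state can be reached from every other in expected time at most $\Delta$, where $\Delta\ge1$.

**Corollary 1.** *In such a finite MDP, let $\rho$ be a stationary state-action distribution of any memoryless policy, and let $0<\epsilon\le1/2$. Some memoryless policy $\pi$ satisfies, with probability at least $1-\delta$,*

$$d_{\mathcal R}(\hat\rho_H^\pi,\rho)\le40\epsilon\quad\text{for all}\quad H\ge C\Delta^2\epsilon^{-4}\log\frac{N\Delta}{\epsilon\delta}.$$

**Example 2: Mixing in Total Variation.** If the expert mixes from every state, we can also control the imitator's mixing beyond the class $\mathcal R$.

**Corollary 2.** *Let the MDP be finite and known. Suppose Assumption 1 holds from every initial state and Assumption 2 holds with $\epsilon\le1/40$. In time polynomial in the input size and $\tau/\epsilon$, we can compute a memoryless policy with a unique stationary distribution $\rho_\pi$, satisfying $d_{\mathcal R}(\rho_\pi,\rho^*)\le43\epsilon$. From every initial state,*

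$$\|\mathbb E\hat\rho_H^\pi-\rho_\pi\|_{\rm TV}\le39\epsilon\quad\text{for all}\quad H\ge C\tau^2\epsilon^{-4}\log(|\mathcal S|\tau/\epsilon).$$

## 3 Computation of GAIL

### 3.1 Linear Programming Algorithm

Let the MDP be finite and known, with rational data. The possible measures $m_\pi$ form the polytope used by Syed et al. (2008):

$$m\ge0,\qquad\sum_am(s',a)=\frac{p_0(s')}M+\gamma\sum_{s,a}m(s,a)P(s'|s,a).$$

Value zero in (2) imposes one linear inequality for each pair $(r,U)$. For fixed $m$ and $r$, the objective is a sum of vertex weights over $U$ minus a directed cut, so one minimum-cut computation maximizes it over $U$.

With this separation oracle, the ellipsoid method (Grötschel et al., 1988) finds an exactly feasible $m$ in time polynomial in $|\mathcal S|$, $|\mathcal A|$, $N$ and the bit length. The policy $\hat\pi(a|s)\propto m(s,a)$, defined arbitrarily at states of mass zero, minimizes (2).

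### 3.2 Greedy Natural Policy Gradient Algorithm

We now allow an arbitrary state space and consider kernel rewards $\mathcal R=\{\theta^\top g:\|\theta\|\le1\}$, where $\|g(s,a)\|\le1$. Fix a horizon $H\ge2$, set $M=H$, and let $u=g-\rho_n^*[g]$.

The greedy discriminator of Chen et al. (2020) is proportional to the average feature mismatch. We use the mismatch seen from each state,

$$\theta_\pi(s)=\frac1H\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tu(s_t,a_t)\,\Big|\,s_0=s\Big].$$

These are centered successor features (Barreto et al., 2017). For a vector field $\theta$, define the cost

$$c_\theta(s,a,s')=\theta(s)^\top u(s,a)-\tfrac14\|\theta(s)\|^2-\tfrac{H-1}4\|\theta(s')-\theta(s)\|^2 .$$

Start from the uniform policy $\pi_1$. At iteration $k$, set $\theta_k=\theta_{\pi_k}$ and

$$Q_k(s,a)=\frac1H\,\mathbb E_{\pi_k}\Big[\sum_{t\ge0}\gamma^tc_{\theta_k}(s_t,a_t,s_{t+1})\,\Big|\,s_0=s,\ a_0=a\Big].$$

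Appendix B shows that $|Q_k|\le6$. Given any estimate $\hat Q_k$ with $|\hat Q_k|\le6$, update

$$\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp\big(-\sqrt{\log|\mathcal A|/K}\ \hat Q_k(s,a)\big),\qquad k=1,\dots,K.$$

Sampling and function approximation enter only through

$$\epsilon_Q=\frac1K\sum_{k=1}^K\mathbb E_{s\sim m^*}\max_a|\hat Q_k(s,a)-Q_k(s,a)|,$$

where $m^*$ is the expert's discounted occupancy measure. We measure the rollout error at lengths comparable to $H$ by

$$\mathrm{Err}_H(\pi)=\frac1H\sum_{L=H}^{2H-1}\mathbb E\,d_{\mathcal R}(\hat\rho_L^\pi,\rho^*)^2 .$$

**Theorem 2.** *Suppose Assumptions 1–2 hold. Then*

$$\frac1K\sum_{k=1}^K\mathrm{Err}_H(\pi_k)\le C\Big(\epsilon^2+\frac{\tau^2}H+H\sqrt{\frac{\log|\mathcal A|}K}+H\epsilon_Q\Big).$$

With exact evaluation and $H\ge\tau^2/\epsilon^2$, a random iterate has mean squared rollout error $O(\epsilon^2)$ once $K\ge H^2\epsilon^{-4}\log|\mathcal A|$. The output is a single memoryless policy.

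**Proof Sketch.** An energy identity shows that the cost of $\pi$ against $\theta_\pi$ dominates its rollout error. The expert's cost is $O(\epsilon^2+\tau^2/H)$ against every $\theta_k$. The regret bound for exponential weights connects the two. Appendix B gives the details.

### 3.3 Lower Bounds

The expert's own rollout needs only $O(\tau/\epsilon^2)$ steps for a fixed number of rewards, since Assumption 1 bounds the mean squared error of each time average by $O(\tau/H)$. If the expert is memoryless, exhaustive search matches this rate: choose any memoryless policy that satisfies Assumptions 1–2 with its own limit distribution. The next theorem shows that efficient learners cannot do so.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for a class of four rewards and all $0<\epsilon\le c$.*

*(a) For arbitrarily large $\tau$, there is a finite MDP and an expert with one bit of memory satisfying Assumption 1, such that every memoryless policy $\pi$ has*

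$$\mathbb P\big(d_{\mathcal R}(\hat\rho_H^\pi,\rho^*)>\epsilon\big)\ge1/2\tag{3}$$

*for each $H\le c\tau^2/\epsilon^2$.*

*(b) Suppose one-way functions exist, and fix $\eta>0$ and $d\ge1$. There is an efficiently samplable family of MDPs of size $\mathrm{poly}(\tau)$, with $\tau\to\infty$ and memoryless experts satisfying Assumption 1, that has the following property. Let a polynomial-time learner receive the MDP and $\tau^d$ demonstration steps, and output a memoryless policy. Except with negligible probability, that policy satisfies (3) for each $H\le\tau^{2-\eta}/\epsilon^2$.*

**Proof Sketch.** The expert commutes between two hubs through a long sequence of mazes. A memoryless policy can preserve its direction through a maze only by finding two disjoint paths. A policy that fails on half of the mazes moves diffusively. Appendix C contains the full proof.

## 4 Discussions

Our results separate two roles of the mixing time. Generalization of averages needs a number of demonstration steps linear in $\tau$. Displaying those averages takes an efficiently computed memoryless policy a time quadratic in $\tau$ in the worst case.

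Several questions remain. The linear program needs the transition kernel and an explicit cover of $\mathcal R$. The gradient algorithm needs only value estimates, but it is tuned to one horizon. Our lower bounds do not address the factor $\log N$. It would also be useful to replace Assumption 1 by $\beta$-mixing.

## References

- Barreto, A., et al. (2017). Successor features for transfer in reinforcement learning. *NeurIPS*.
- Boyd, S., Diaconis, P. and Xiao, L. (2004). Fastest mixing Markov chain on a graph. *SIAM Review*.
- Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*.
- Chen, F., Lovász, L. and Pak, I. (1999). Lifting Markov chains to speed up mixing. *STOC*.
- Chen, M., Wang, Y., Liu, T., Yang, Z., Li, X., Wang, Z. and Zhao, T. (2020). On computation and generalization of generative adversarial imitation learning. arXiv:2001.02792.
- Cheung, W. C. (2019). Regret minimization for reinforcement learning with vectorial feedback and complex objectives. *NeurIPS*.
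- Diaconis, P., Holmes, S. and Neal, R. (2000). Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.*
- Even-Dar, E., Kakade, S. and Mansour, Y. (2009). Online Markov decision processes. *Math. Oper. Res.*
- Fortune, S., Hopcroft, J. and Wyllie, J. (1980). The directed subgraph homeomorphism problem. *Theor. Comput. Sci.*
- Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*.
- Guan, Z., Xu, T. and Liang, Y. (2021). When will generative adversarial imitation learning algorithms attain global convergence. *AISTATS*.
- Guillin, A., Léonard, C., Wu, L. and Yao, N. (2009). Transportation-information inequalities for Markov processes. *Probab. Theory Relat. Fields*.
- Ho, J. and Ermon, S. (2016). Generative adversarial imitation learning. *NeurIPS*.
- Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.*
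- Klaška, D., et al. (2024). Optimizing local satisfaction of long-run average objectives in Markov decision processes. *AAAI*.
- Mutti, M., De Santi, R., De Bartolomeis, P. and Restelli, M. (2023). Convex reinforcement learning in finite trials. *JMLR*.
- Roger, J., Bodmer, S., Qian, J. and Riviere, B. (2026). Mixing regularization for average-reward Q-learning and Q-planning. arXiv:2610.14988.
- Santos, P., Sardinha, A. and Melo, F. (2025). The number of trials matters in infinite-horizon general-utility Markov decision processes. *ICML*.
- Syed, U., Bowling, M. and Schapire, R. (2008). Apprenticeship learning using linear programming. *ICML*.
- Wu, L. (2000). A deviation inequality for non-reversible Markov processes. *Ann. Inst. H. Poincaré*.
- Zhang, Y., Cai, Q., Yang, Z. and Wang, Z. (2020). Generative adversarial imitation learning with neural network parameterization: global optimality and convergence rate. *ICML*.
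- Zhou, H., Li, S., Braverman, A. and Zhang, W. (2026). Provable benefits of regularization: fast rates for adversarial imitation learning. arXiv:2609.35698.

## A Proofs in Section 2

### A.1 Proof of Proposition 1

Let $\mathcal S=\{\pm1,\dots,\pm D\}$ and $g(s)=\mathrm{sign}(s)$, with $p_0$ uniform on $\{\pm1\}$. Two actions move outward, replacing $|s|$ by $\min(|s|+1,D)$. A third moves inward, and at $|s|=1$ it draws a fresh state from $p_0$. The expert always moves inward. Its states are i.i.d., so $\tau=1$ is valid.

The objective is at least $-\lambda\log3$, and by symmetry the uniform policy attains this value. Any minimizer must be uniform on a recurrent class. That class is closed under all actions and hence equals $\mathcal S$. This proves uniqueness.

Under the uniform policy, regard the first inward move at $|s|=1$ as absorption at $0$. The process $2^{-|s_t|}$ starts at $1/2$. Its drift is zero except at $|s|=D$, where it is $2^{-D}/3$. Absorption within $2^{D-1}$ steps therefore has probability at most $1/2+1/6$. Without absorption, the sign never changes. ∎

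### A.2 Proof of Theorem 1

For every policy and every bounded $f$,

$$\mathbb E_{m_\pi}f(s)=M^{-1}p_0[f]+\gamma\,\mathbb E_{m_\pi}f(s').\tag{4}$$

Given a history-dependent $\pi$, let $\pi^\circ(a|s)$ be the conditional law of $a$ given $s$ under $m_\pi$. The state marginals of $m_\pi$ and $m_{\pi^\circ}$ both solve $\nu=p_0/M+\gamma\nu P^{\pi^\circ}$. The right side is a contraction in total variation, so $m_{\pi^\circ}=m_\pi$.

**Lemma 1.** *Fix $r$ and write $v_t=r(s_t,a_t)-\bar r-\epsilon$. Suppose that under some policy $\pi$ there are $\mathcal F_t$-measurable $h_t\in[-2\tau,2\tau]$ with*

$$\mathbb E[v_t+h_{t+1}\mid\mathcal F_t]\le h_t .\tag{5}$$

*Then, for $\pi^\circ$ and this $r$, the expectation in (2) is nonpositive for every $U$.*

*Proof.* Subtract $2\tau$ from each $h_t$, so that $h_t\in[-4\tau,0]$. Let $I_t=\mathbf 1\{s_t\in U\}$. By (5) and summation by parts,

$$\begin{aligned}\mathbb E\sum_t\gamma^tI_tv_t&\le\mathbb E\sum_t\gamma^tI_t(h_t-h_{t+1})=\mathbb E\Big[I_0h_0+\sum_t\gamma^t(\gamma I_{t+1}-I_t)h_{t+1}\Big]\\&\le4\tau\,\mathbb E\sum_t\gamma^t(I_t-\gamma I_{t+1})_+\le4\tau\,\mathbb E\sum_t\gamma^tI_t\big(1-I_{t+1}+M^{-1}\big).\end{aligned}$$

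Divide by $M$, and use $4\tau/M\le2\epsilon$ and $m_{\pi^\circ}=m_\pi$. ∎

The next lemma uses quadratic forms of tilted operators, an idea from Wu (2000) and Guillin et al. (2009). Our reference measure need not be invariant, and the chain need not be ergodic.

**Lemma 2.** *Let $\pi$ be memoryless and $|v(s,a)|\le\kappa$. Suppose that*

$$\mathbb E_{m_\pi}[\mathbf 1\{s\in U\}\,v]\le\kappa\,m_\pi(s\in U,\ s'\notin U)\quad\text{for all }U.\tag{6}$$

*Let $0<\lambda\le1/\kappa$ and $S_H=\sum_{t<H}v(s_t,a_t)$. With probability at least $1-\delta$, for all $H$,*

$$\lambda S_H\le H(2/M+9\lambda^2\kappa^2)+\log(2M^2/\delta).$$

*Proof.* Define $(Af)(s)=\mathbb E[e^{\lambda v(s,a)}f(s')\mid s]$. For bounded $f\ge0$, abbreviate $f=f(s)$ and $f'=f(s')$. With expectations under $m_\pi$, set $X=\mathbb Ef^2$ and $Y=\mathbb E(f-f')^2$.

Apply (6) to $U=\{f^2>y\}$ and integrate over $y\ge0$:

$$\mathbb E[f^2v]\le\kappa\,\mathbb E(f^2-f'^2)_+\le2\kappa\,\mathbb E\big[f|f-f'|\big]\le2\kappa\sqrt{XY}.$$

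Equation (4) gives $\mathbb Ef'^2\le X/\gamma$, and hence

$$\mathbb E[ff']=\tfrac12(X+\mathbb Ef'^2-Y)\le(1+1/M)X-Y/2 .$$

For $|x|\le1$ we have $e^x-1\le x+x^2$ and $|e^x-1|\le2|x|$. Therefore

$$\begin{aligned}\mathbb E[f\,Af]&=\mathbb E[ff']+\mathbb E[(e^{\lambda v}-1)f^2]+\mathbb E[(e^{\lambda v}-1)f(f'-f)]\\&\le(1+1/M+\lambda^2\kappa^2)X+4\lambda\kappa\sqrt{XY}-Y/2\\&\le(1+1/M+9\lambda^2\kappa^2)X.\end{aligned}\tag{7}$$

Now let $z=\exp(2/M+9\lambda^2\kappa^2)$ and take $f=\sum_{t=0}^Lz^{-t}A^t\mathbf 1$. Then $f\le1+z^{-1}Af$. Multiplying by $f$ and using (7) gives $X\le\sqrt X+e^{-1/M}X$, so $\sqrt X\le2M$. By (4), $p_0[f]\le M\,\mathbb Ef\le2M^2$.

Since $A^t\mathbf 1(s)=\mathbb E[e^{\lambda S_t}\mid s_0=s]$, letting $L\to\infty$ shows that $\sum_{t\ge0}z^{-t}e^{\lambda S_t}$ has expectation at most $2M^2$ along a rollout from $p_0$. Markov's inequality completes the proof. ∎

*Proof of Theorem 1.* Under the expert, define

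$$h_t=\sum_{k\ge0}\mathbb E\big[r(s_{t+k},a_{t+k})-\rho^*[r]\ \big|\ \mathcal F_t\big].$$

Assumption 1 gives $|h_t|\le2\tau$ and $h_t=\mathbb E[r(s_t,a_t)-\rho^*[r]+h_{t+1}\mid\mathcal F_t]$. Assumption 2 gives $\rho^*[r]\le\bar r+\epsilon$, so (5) holds. By Lemma 1, some memoryless policy has value at most zero in (2). The choice $U=\emptyset$ shows that no value is negative.

Let $\hat\pi$ be any minimizer and fix $r\in\mathcal R_0$. Condition (6) holds with $v=r-\bar r-3\epsilon$ and $\kappa=4\tau$. Apply Lemma 2 with $\lambda=\epsilon/(8\tau^2)$. With probability at least $1-\delta$,

$$\hat\rho_H^{\hat\pi}[r]-\bar r\le3\epsilon+8\epsilon+18\epsilon+8\epsilon=37\epsilon\quad\text{for all }H\ge\frac{\tau^2}{\epsilon^2}\log\frac{2M^2}\delta.\tag{8}$$

Take a union bound over $\mathcal R_0$, noting that $2M^2\le(3\tau/\epsilon)^4$. Replacing $\bar r$ by $\rho^*[r]$ costs $\epsilon$, and passing from $\mathcal R_0$ to $\mathcal R$ costs $2\epsilon$. ∎

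### A.3 Proofs of Corollaries 1 and 2

Both proofs use one observation. Suppose that from each state there is an $\ell$-step plan whose expected average of $r$ is at most $\rho[r]+\epsilon$. Consider the controller that launches the plan of its current state every $\ell$ steps, and put $\bar r=\rho[r]$.

Set $h_t=0$ at launch times. At other times, let $h_t$ be the conditional expectation of the sum of $v_i$ from $i=t$ to the end of the current block. Then (5) holds with $\tau$ replaced by $2\ell$. By Lemmas 1–2, the memoryless version $\pi^\circ$ of this controller satisfies (8) with the same replacement.

*Corollary 1.* For $r\in\mathrm{conv}\,\mathcal R_0$, let $V(s)$ be the smallest expected $\ell$-step sum of $r$ from $s$. Traveling to $s'$ and then following its optimal plan shows that $V(s)\le V(s')+2\Delta$. Stationarity gives $\min_{s'}V(s')\le\ell\rho[r]$.

Take $\ell=\lceil2\Delta/\epsilon\rceil$. The expected $\ell$-step occupancies from $s$ form a polytope. The minimax theorem therefore provides one plan from $s$ that works for all $r\in\mathcal R_0$. Apply the observation, take a union bound, and pass to $\mathcal R$. ∎

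*Corollary 2.* Let $\ell=\lceil2\tau/\epsilon\rceil$. By linear programming, find a distribution $\rho$ and an $\ell$-step plan from each state such that:

- $\rho[r]\le\rho_n^*[r]+\epsilon$ for all $r\in\mathcal R_0$;
- the expected average occupancy of each plan is within $\epsilon$ of $\rho$ in $\ell_1$.

The expert and $\rho^*$ form a feasible point. Every solution has $d_{\mathcal R}(\rho,\rho^*)\le4\epsilon$.

The resulting controller has $|\mathcal S|\ell$ memory states, so its discounted occupancy from the uniform initial distribution is computable by solving a linear system. Let $\pi$ be its memoryless version.

The observation applies to every $r$ with $\|r\|_\infty\le1$. Taking $\delta=\epsilon/|\mathcal S|$ in (8) gives failure probability at most $\epsilon$ from each initial state. Hence $\|\mathbb E\hat\rho_H^\pi-\rho\|_1\le39\epsilon$ for the stated $H$. Letting $H\to\infty$, every stationary distribution is within $39\epsilon<1$ of $\rho$ in $\ell_1$. Thus there is only one recurrent class, and both claims follow from the triangle inequality. ∎

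## B Proof of Theorem 2

Write $F(\pi,\theta)=\mathbb E_{m_\pi}c_\theta$ and

$$\mathcal E_\pi(\theta)=\mathbb E_{m_\pi}\big[\|\theta(s)\|^2+(H-1)\|\theta(s')-\theta(s)\|^2\big].$$

Note that $\|u\|\le2$ and $\|\theta_\pi\|\le2$. The first lemma uses a resolvent decomposition in the style of Kipnis and Varadhan (1986).

**Lemma 3.** *For every memoryless $\pi$ and every initial distribution, $0\le F(\pi,\theta_\pi)\le4$. Moreover,*

$$\mathrm{Err}_H(\pi)\le2\epsilon^2+C\big(F(\pi,\theta_\pi)+1/H\big).$$

*Proof.* Let $\theta=\theta_\pi$. The Bellman equation reads

$$\mathbb E[u\mid s]=\theta(s)+(H-1)\,\mathbb E[\theta(s)-\theta(s')\mid s].\tag{9}$$

Take the inner product with $\theta(s)$ and average over $m_\pi$. Use $2x^\top(x-y)=\|x-y\|^2+\|x\|^2-\|y\|^2$, and apply (4) to $\|\theta\|^2$. This gives

$$\mathbb E_{m_\pi}[\theta^\top u]=\tfrac12\mathcal E_\pi(\theta)+\tfrac12p_0[\|\theta\|^2],\qquad F(\pi,\theta)=\tfrac14\mathcal E_\pi(\theta)+\tfrac12p_0[\|\theta\|^2].\tag{10}$$

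Hence $0\le F(\pi,\theta)\le\mathbb E_{m_\pi}[\theta^\top u]\le4$.

By (9), the variables $\xi_t=u(s_t,a_t)+(H-1)(\theta(s_{t+1})-\theta(s_t))-\theta(s_t)$ are martingale differences. They satisfy

$$\mathbb E\|\xi_t\|^2\le8+2(H-1)^2\,\mathbb E\|\theta(s_{t+1})-\theta(s_t)\|^2,$$

and

$$\hat\rho_L^\pi[u]=\frac1L\sum_{t<L}\theta(s_t)+\frac{H-1}L\theta(s_0)-\frac{H-1}L\theta(s_L)+\frac1L\sum_{t<L}\xi_t .$$

For $t<2H$ we have $\gamma^t\ge1/16$. Thus $H^{-1}\sum_{t<2H}\mathrm{Law}(s_t,a_t,s_{t+1})\le16\,m_\pi$. Averaged over $H\le L<2H$, the second moments of the four terms are therefore at most

$$16\mathcal E_\pi(\theta),\qquad p_0[\|\theta\|^2],\qquad16\mathcal E_\pi(\theta),\qquad128/H+32\mathcal E_\pi(\theta).$$

Combine these bounds with (10) and $d_{\mathcal R}(\hat\rho_L^\pi,\rho^*)\le\|\hat\rho_L^\pi[u]\|+\epsilon$. ∎

**Lemma 4.** *If $\|\theta(s)\|\le2$ for all $s$, the expert $\pi^*$ satisfies $F(\pi^*,\theta)\le\epsilon^2+12\tau^2/H$.*

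*Proof.* Define $h_t$ as in the proof of Theorem 1, with $g$ in place of $r$. Then $\|h_t\|\le2\tau$, and summation by parts gives

$$\begin{aligned}\mathbb E_{m^*}\big[\theta^\top(g-\rho^*[g])\big]&=\frac1H\,\mathbb E\Big[\theta(s_0)^\top h_0+\sum_t\gamma^t\big(\gamma\theta(s_{t+1})-\theta(s_t)\big)^\top h_{t+1}\Big]\\&\le\frac{8\tau}H+2\tau\gamma\,\mathbb E_{m^*}\|\theta(s')-\theta(s)\|.\end{aligned}$$

Replacing $\rho^*[g]$ by $\rho_n^*[g]$ adds at most $\epsilon\,\mathbb E_{m^*}\|\theta(s)\|$. The claim follows from $2\tau\gamma x-(H-1)x^2/4\le4\tau^2/H$ and $\epsilon x-x^2/4\le\epsilon^2$. ∎

*Proof of Theorem 2.* We follow the statewise regret argument of Even-Dar et al. (2009). Let $V_k(s)=\sum_a\pi_k(a|s)Q_k(s,a)$. Lemma 3, applied with initial state $s$, gives $V_k\in[0,4]$. Also $c_{\theta_k}\in[-4H-1,4]$. Since $Q_k=\mathbb E[c_{\theta_k}/H+\gamma V_k(s')\mid s,a]$, we obtain $|Q_k|\le6$.

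Let $\pi^\circ$ be the memoryless version of the expert. Averaging the last identity over $m^*$ and using (4) gives

$$F(\pi_k,\theta_k)-F(\pi^*,\theta_k)=H\,\mathbb E_{s\sim m^*}\sum_a\big(\pi_k(a|s)-\pi^\circ(a|s)\big)Q_k(s,a).$$

At each state, the update is exponential weights on losses $\hat Q_k\in[-6,6]$. With step size $\beta$, its regret is at most $\beta^{-1}\log|\mathcal A|+18\beta K$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Together with Lemma 4, this yields

$$\frac1K\sum_kF(\pi_k,\theta_k)\le\epsilon^2+\frac{12\tau^2}H+19H\sqrt{\frac{\log|\mathcal A|}K}+2H\epsilon_Q .$$

Lemma 3 completes the proof. ∎

## C Proof of Theorem 3

### C.1 The MDP

A *maze* is a directed graph on at most $\ell$ vertices, with two entrances $e^\pm$ and two exits $o^\pm$. The exits have no outgoing edges. A *solution* is a pair of vertex-disjoint paths $e^+\to o^+$ and $e^-\to o^-$.

Given a list of $B$ mazes, we build an MDP with hubs $\mathsf L,\mathsf R$ and $J$ stages between them. Stage $j$ contains two junctions $(j,\pm)$ and a copy of every maze. The initial state is $\mathsf L$.

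- At $\mathsf L$, the agent stays or moves to $(1,+)$. At $\mathsf R$, it stays or moves to $(J,-)$.
- From $(j,\pm)$, it moves to the entrance $e^\pm$ of a uniformly random maze of stage $j$.
- Inside a maze, the action chooses an outgoing edge. An invalid action leaves the state unchanged.
- Exit $o^+$ leads to $(j+1,+)$, or to $\mathsf R$ if $j=J$. Exit $o^-$ leads to $(j-1,-)$, or to $\mathsf L$ if $j=1$.

The rewards are $\pm\mathbf 1_{\mathsf L}$ and $\pm\mathbf 1_{\mathsf R}$.

Let $W=J(\ell+1)$. The expert leaves a hub with probability $1/W$ per step, and crosses each maze along a fixed simple path from $e^\pm$ to $o^\pm$. If these paths are disjoint, it is memoryless. Otherwise it remembers its direction.

A trip between hubs passes through at most $W$ states, so $\rho^*(\mathsf L)=\rho^*(\mathsf R)=\alpha\in[1/4,1/2]$. From any history, the expert reaches $\mathsf L$ within $3W$ steps with probability at least $1/2$. It then stays for the rest of these steps with probability at least $(1-1/W)^{3W}\ge1/64$. Doeblin's coupling bounds the total variation distance after $k$ steps by $(127/128)^{\lfloor k/3W\rfloor}$. Thus Assumption 1 holds with $\tau=384W$.

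Fix a memoryless policy. For one copy of a maze, let $q^\pm(x)$ be the probability of exiting through $o^\pm$ from vertex $x$. We say that the policy *solves* the maze if $q^+(e^+)+q^-(e^-)>1$ in some copy.

**Lemma 5.** *From a policy that solves a maze, a solution can be computed in polynomial time.*

*Proof.* The sets $U^\pm=\{x:q^\pm(x)\ge q^\pm(e^\pm)\}$ are disjoint, since $q^++q^-\le1$. Suppose that every path from $e^+$ to $o^+$ leaves $U^+$. The Markov property then gives $q^+(e^+)\le\max_{x\notin U^+}q^+(x)<q^+(e^+)$, a contradiction. The same argument applies to $U^-$. Both paths can be found by solving linear systems and searching the graph. ∎

Let $t_j^\pm$ be the probability that an entry from $(j,\pm)$ crosses stage $j$. If the policy solves at most $B/2$ mazes, then $t_j^++t_j^-\le3/2$, and therefore

$$\min(t_j^+,t_j^-)\le3/4\quad\text{for every }j.\tag{11}$$

### C.2 Diffusive Behavior

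Call a time *red* if the most recently visited hub is $\mathsf L$, and *blue* otherwise. Let $Y$ be the number of blue periods completed by time $H-1$.

**Lemma 6.** *If (11) holds, $J\ge3$ and $H\ge2$, then $\mathbb EY\le C(1+H/J^2)$.*

*Proof.* Kill the rollout independently with probability $1/H$ at each arrival at a junction. Let $Z$ be the expected number of blue periods completed by the killed process. Conditional on the rollout, the first $H$ steps survive with probability at least $1/4$, so $\mathbb EY\le4Z$. We may assume $Z\ge8$.

In the killed process, let $E_j^\pm$ be the expected number of entries from $(j,\pm)$. Let $\phi_j^\pm=t_j^\pm E_j^\pm$ be the expected number that cross the stage, and $b_j^\pm$ the expected number that exit on the side where they entered. Let $x_j^\pm E_j^\pm$ be the expected number of blue entries. Because the policy is memoryless, the outcome of an entry is independent of its color.

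Crossings of a stage alternate in direction, beginning with $+$. Hence

$$Z\le\phi_j^-\le\phi_j^+\le\phi_j^-+1,\qquad\text{and killing gives}\qquad\sum_j\phi_j^-\le H.$$

Within a blue period, crossings begin with $-$. If the period is completed, they also end with $-$. Thus $x_j^-\phi_j^--x_j^+\phi_j^+\ge Z$, and so

$$x_j^--x_j^+\ge Z/\phi_j^-.\tag{12}$$

Arrivals at $(j+1,+)$ consist of crossings from $(j,+)$ and reflections from $(j,-)$. The symmetric statement holds at $(j-1,-)$. For $1<j<J$, it follows that

$$x_{j+1}^+-x_j^+=\frac{b_j^-}{\phi_j^++b_j^-}(x_j^--x_j^+),\qquad x_j^--x_{j-1}^-=\frac{b_j^+}{\phi_j^-+b_j^+}(x_j^--x_j^+).\tag{13}$$

At most one entry never exits. If $t_j^\pm\le3/4$, then $b_j^\pm\ge E_j^\pm/4-1\ge\phi_j^-/8$, because $E_j^\pm\ge\phi_j^-\ge8$. Also $\phi_j^+\le9\phi_j^-/8$. By (11), at least one of the two fractions in (13) is therefore at least $1/10$.

Sum both identities in (13) over $1<j<J$. The left sides telescope. By (12) and the Cauchy–Schwarz inequality,

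$$2\ge\frac Z{10}\sum_{1<j<J}\frac1{\phi_j^-}\ge\frac{Z(J-2)^2}{10H}.\qquad∎$$

**Lemma 7.** *There are absolute constants $c_1,J_0>0$ such that (11) implies (3) whenever $J\ge J_0$, $\epsilon\le c_1$ and $H\le c_1J^2/\epsilon^2$.*

*Proof.* Let $N_{\mathsf L},N_{\mathsf R}$ count the visits to the hubs in the first $H$ steps. Let $G$ be the event that both lie within $\epsilon H$ of $\alpha H$, and suppose that $\mathbb P(G)>1/2$. For $c_1\le1/20$, this implies $H>J$ and $\mathbb EN_{\mathsf L},\mathbb EN_{\mathsf R}\ge H/10$.

Construct the rollout from two independent i.i.d. sequences of excursions, one for each hub. An excursion runs until the next visit to either hub, and may be infinite. *Mark* an excursion if it does not end at its own hub. Let $p,p'$ be the marking probabilities, and let $S(i),S'(i)$ count the marks among the first $i$ excursions.

Both $S(N_{\mathsf L})$ and $S'(N_{\mathsf R})$ lie in $\{Y,Y+1\}$. The event $\{N_{\mathsf L}\ge i\}$ is independent of the $i$-th mark at $\mathsf L$, so $p\,\mathbb EN_{\mathsf L}\le\mathbb EY+1$. The same holds at $\mathsf R$. With $\bar p=\max(p,p')$, Lemma 6 gives

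$$H\bar p\le C(1+H/J^2).$$

In particular, $\bar p\le1/2$ when $J_0$ is large.

Let $i_0=\lceil(\alpha-\epsilon)H\rceil-1\ge H/6$. Let $D$ count the marks in both sequences with indices in $(i_0,(\alpha+\epsilon)H]$. Then $\mathbb ED\le2\bar p(2\epsilon H+1)$, and $D$ is independent of $S(i_0)-S'(i_0)$.

On $G$, the last excursion from the less recently visited hub is marked, so $D\ge1$. Moreover, $|S(i_0)-S'(i_0)|\le D+1$, which allows at most $2D+3\le5D$ values. A binomial variable with parameters $i_0$ and $\bar p\le1/2$ has all point masses at most $C/\sqrt{i_0\bar p}$. By independence, so does $S(i_0)-S'(i_0)$. Consequently,

$$\mathbb P(G)\le\frac{C\,\mathbb ED}{\sqrt{H\bar p}}\le C\Big(\epsilon+\frac1H\Big)\sqrt{1+\frac H{J^2}}\le C\Big(c_1+\sqrt{c_1}+\frac1{J_0}\Big).$$

This is below $1/2$ for suitable constants, a contradiction. ∎

### C.3 Completing the Proof

*(a)* Take a single five-vertex maze with edges $e^\pm\to x$ and $x\to o^\pm$. It has no solution, so Lemma 5 shows that every memoryless policy satisfies (11). Here $\tau=2304J$, and Lemma 7 gives the claim.

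*(b)* Let $f$ be a one-way function with input length $k$. We use the Cook–Levin reduction followed by the reduction of Fortune et al. (1980) from satisfiability to two directed vertex-disjoint paths. Together they map a string $y$, in polynomial time, to a maze on at most $\ell=\mathrm{poly}(k)$ vertices, where we take $\ell\ge k$. A preimage of $y$ yields a solution in polynomial time, and conversely.

Set $J=\ell^{\lceil2/\eta\rceil}$, $\tau=384J(\ell+1)$ and $B=4\lceil\tau^d\rceil$. Generate the mazes from $f(z_1),\dots,f(z_B)$ for independent uniform $z_i$. The expert follows the solutions given by the $z_i$, and is therefore memoryless. All sizes are polynomial in $k$.

Suppose the learner's policy solves more than $B/2$ mazes with probability $\beta$. Given a challenge $f(z)$, place its maze at a uniformly random index and generate the other mazes with known solutions. Simulate the demonstrations, aborting if they enter the challenge maze. Then run the learner and apply Lemma 5.

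This simulation agrees with the real experiment unless it aborts. In the real experiment, the challenge index is independent of the mazes, the demonstrations and the output. The demonstrations enter at most $B/4$ mazes, so with probability $\beta$ more than $B/4$ mazes are both solved and unvisited. We therefore invert $f$ with probability at least $\beta/4$, and $\beta$ must be negligible.

Thus (11) holds except with negligible probability. Finally, $\tau^\eta\ge\ell^{2+\eta}$ implies $c_1J^2\ge\tau^{2-\eta}$ for large $k$. Lemma 7 completes the proof. ∎
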